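# Optimal goodness-of-fit testing based on graph functionals against diffuse heterogeneous Erdős–Rényi graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Goodness-of-fit tests for the Erdős–Rényi model are commonly built from graph functionals, that is, statistics that ignore the vertex labels. We determine how much power any such test can have against a given matrix of edge probabilities, of arbitrary rank and with no block or latent structure. The matrix is assumed to be *diffuse*: its mean connectivity $p\le 1/2$ satisfies $np\to\infty$, every edge probability is within $(np)^{o(1)}\sqrt{p/n}$ of $p$, and every standardized expected degree is at most $n^{-1/5}$ in absolute value. We attach to the matrix a variational index $\kappa$ and an explicit noncentrality $\sigma$. If $\liminf\kappa>1$, a consistent test exists. If $\limsup\kappa<1$, the best asymptotic power at level $\alpha$ is $\Phi(\sigma-z_{1-\alpha})$, and centered counts of paths and cycles come arbitrarily close to it. In that regime, one test based on two-stars, triangles and four-cycles is consistent whenever any test is. The critical case $\kappa\to1$ is not treated. We evaluate $\kappa$ for balanced block models and for noisy pseudorandom graphs.

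## 1 Introduction

The homogeneous Erdős–Rényi (ER) graph is the usual benchmark for network data. A practitioner who observes a single network wants to know whether this benchmark is adequate or whether the edge probabilities vary. Vertex labels typically carry no information, so the decision should rest on a graph functional. Brune, Flossdorf and Jentsch (2023) developed asymptotic and bootstrap tests for a broad class of such statistics, using the orthogonal decomposition of Janson (1994). They point out that some heterogeneous models are too close to the null to be detected, and that general advice on the choice of functional is difficult to give. This leaves two questions. Which alternatives can be detected by *some* graph functional? And which functional is best?

Many particular tests have been proposed, based for instance on the degree variance (Ouadah et al., 2020) or on small subgraphs (Gao and Lafferty, 2017; Jin et al., 2021; Grübel, 2026). Exact answers to the two questions are known for structured alternatives. The two-block model was settled by Mossel et al. (2015), Banerjee (2018) and Banerjee and Ma (2017). For many symmetric blocks, Banks et al. (2016) located the threshold up to constants. For a fixed number of blocks and bounded degrees, Coja-Oghlan et al. (2018) found the threshold in the disassortative case, and Mossel et al. (2024) showed that cycle counts are optimal below the weak recovery threshold. In Gaussian models with independent labels, El Alaoui et al. (2020) solved the rank-one testing problem, and Chen et al. (2022) found the limiting mutual information for every fixed rank. At the opposite extreme, Wu et al. (2023) obtained the sharp threshold for detecting a noisy relabeled copy of a *random* graph. For an arbitrary planted subgraph in the dense regime, Elimelech and Huleihel (2025) gave bounds that match up to constant or $n^{\varepsilon}$ factors.

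We answer both questions, with exact constants, for every deterministic matrix of edge probabilities that is diffuse in the sense of Definition 1 and not critical. A single index $\kappa$ separates two regimes. Above one, the alternative is detectable. Below one, centered counts of paths and cycles exhaust the power of all graph functionals. The Kesten–Stigum threshold for two blocks, the $4\log k$ threshold for many blocks, and the $4\log n$ threshold familiar from graph matching are all instances of $\kappa=1$.

Several ideas in the proofs are borrowed.

- The form of $\kappa$, the comparison argument and the use of convexity come from the Hamilton–Jacobi approach of Mourrat (2020) and Chen et al. (2022).
- We use the pinning device of Montanari (2008) and Raghavendra and Tan (2012), and Gaussian replacement as in Deshpande et al. (2017).
- Truncating the second moment by the posterior overlap follows Coja-Oghlan et al. (2018) and Mossel et al. (2024). Relating it to a low-degree expansion follows Bandeira et al. (2022).

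The new work is to carry these arguments out when the rank can be of order $n$ and the labels form a permutation. It includes a bound on the means of all centered subgraph counts with up to $n^{1-o(1)}$ edges.

Section 2 introduces the model and the quantities $\sigma$ and $\kappa$. Section 3 states the main theorem and applies it to specific alternatives. Section 4 concludes. All proofs are in the Appendix.

## 2 Random Graphs and Graph Functionals

### 2.1 Settings

We observe a simple graph on $[n]=\{1,\dots,n\}$ with adjacency matrix $A$. Under $\mathcal G(n,P)$, the $A_{ij}$ with $i<j$ are independent Bernoulli variables with means $p_{ij}$. The null hypothesis is that the graph follows $\mathcal G(n,p')$ for some constant connection probability $p'$. A *graph functional* is a statistic that is invariant under relabeling, and a *test* is a graph functional with values in $[0,1]$. All quantities may depend on $n$.

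Fix an alternative $P$ with mean connectivity $p=\binom n2^{-1}\sum_{i<j}p_{ij}$. Passing to the complement if necessary, let $p\le1/2$. Put

$$W_{ij}=(p_{ij}-p)\sqrt{\frac{n}{p(1-p)}}\quad(i\ne j),\qquad W_{ii}=0,\qquad d_i=\frac1n\sum_jW_{ij}.$$

Thus $d_i$ is the standardized expected degree of vertex $i$, and $\sum_i d_i=0$.

**Definition 1 [Diffuse alternative].** The sequence $P=P_n$ is *diffuse* if

$$np\to\infty,\qquad \max_{i,j}|W_{ij}|\le(np)^{o(1)},\qquad \max_i|d_i|\le n^{-1/5}.$$

These conditions exclude alternatives concentrated on few edges or few vertices. They leave room for the transitions studied below, which occur when the mean square of the $W_{ij}$ is at most about $4\log n$, or when a typical $d_i$ has order $n^{-1/4}$.

Let $\mathbb P_0=\mathcal G(n,p)$. Let $\mathbb P_1$ be the law of a graph with edge probabilities $p_{\pi_i\pi_j}$, where $\pi$ is a uniform random permutation. A graph functional has the same law under $\mathbb P_1$ as under $\mathcal G(n,P)$. The likelihood ratio $L=d\mathbb P_1/d\mathbb P_0$ is itself a graph functional.

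### 2.2 Centered Subgraph Counts

Let $H$ be a graph with $v(H)$ vertices, none isolated, and $m(H)$ edges. It has $N_H=(n)_{v(H)}/\mathrm{aut}(H)$ copies in the complete graph. Its standardized centered count is

$$Z(H)=N_H^{-1/2}\sum_{\text{copies }\widetilde H}\ \prod_{e\in \widetilde H}\chi_e,\qquad \chi_e=\frac{A_e-p}{\sqrt{p(1-p)}}.$$

Together with $Z(\emptyset)=1$, these counts form an orthonormal basis of the graph functionals under $\mathbb P_0$. We write $\widehat Z(H)$ when $p$ is replaced by the observed edge density $\hat p$.

Let $\mathcal H$ consist of the paths $P_k$ and the cycles $C_k$ on $k\ge3$ vertices. Define

$$\tau(C_k)=\frac{\operatorname{tr}(W/n)^k}{\sqrt{2k}},\qquad \tau(P_k)=\frac{d^\top(W/n)^{k-3}d}{\sqrt{2n}},\qquad \sigma_n^2=\sum_{H\in\mathcal H}\tau(H)^2\in[0,\infty].$$

The following null theory is known (Janson, 1994; Brune et al., 2023, for the last statement). The Appendix recalls the proof, since we need convergence of moments.

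**Proposition 1.** *Let $np(1-p)\to\infty$. Under $\mathbb P_0$ the following limits hold jointly, in distribution and with all moments. The counts $Z(H)$, $H\in\mathcal H$, converge to independent standard normal variables $U_H$. The count of a disjoint union of $j_1,\dots,j_r$ copies of distinct $H_1,\dots,H_r\in\mathcal H$ converges to the Hermite product $\prod_i\mathrm{He}_{j_i}(U_{H_i})/\sqrt{j_i!}$.*

*Moreover, $\widehat Z(H)-Z(H)\to0$ in probability for each $H\in\mathcal H$.*

### 2.3 A Heterogeneity Index

Remove the degree effects by setting $V_{ij}=W_{ij}-d_i-d_j$, so that $V\mathbf 1=0$.

**Definition 2 [Heterogeneity index].** Let $\xi,\xi'$ be uniform on $[n]$ and let $z,z'$ be standard Gaussian vectors, all independent. For $f:[n]\to\mathbb R^n$, let $Y=f(\xi)+z$ and $Y'=f(\xi')+z'$. With $I$ denoting mutual information, put

$$\Gamma(f)=\mathbb E\big(\mathbb E[V_{\xi\xi'}\mid Y,Y']\big)^2,\qquad J(f)=I(\xi;Y)-\tfrac12\mathbb E\big|f(\xi)-\mathbb E[f(\xi)\mid Y]\big|^2 .$$

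The *heterogeneity index* of $P$ is

$$\kappa_n=\sup_{f\text{ non-constant}}\frac{\Gamma(f)}{4J(f)}.$$

Here $Y$ is a noisy description of one vertex, and $J(f)>0$ is its information cost. The gain $\Gamma(f)$ measures how well two such descriptions predict an edge probability. The index is quadratic in the size of $V$.

Very noisy descriptions give $\kappa_n\ge\theta_n^2$, where $\theta_n=\|V\|/n$ and $\|\cdot\|$ is the operator norm (Lemma 1). Descriptions that identify the vertex give $\kappa_n\ge n^{-2}\sum_{i,j}V_{ij}^2/(4\log n)$.

## 3 Optimal Goodness-of-fit Testing

### 3.1 Detection Boundary and Power Envelope

Let $\Phi$ be the standard normal distribution function and $z_{1-\alpha}$ its $(1-\alpha)$ quantile, where $\alpha\in(0,1)$. Below, "asymptotic level $\alpha$" refers to every null sequence $\mathcal G(n,p')$ with $np'(1-p')\to\infty$.

**Theorem 1.** *Let $P$ be diffuse.*

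*(a) Suppose $\liminf\kappa_n>1$. The test that rejects when*

$$\mathbb P_1(A)>e^{\sqrt n}\max_{p'\in[0,1]}\mathbb P_{\mathcal G(n,p')}(A)$$

*has size at most $e^{-\sqrt n}$ under every ER model, and its power tends to one.*

*(b) Suppose $\limsup\kappa_n<1$ and $\sigma_n\to\infty$. The test that rejects when $\widehat Z(P_3)^2+\widehat Z(C_3)^2+\widehat Z(C_4)^2$ exceeds the $(1-\alpha)$ quantile of $\chi^2_3$ has asymptotic level $\alpha$, and its power tends to one.*

*(c) Suppose $\limsup\kappa_n<1$ and $\sigma_n=O(1)$. Then $\mathbb P_0$ and $\mathbb P_1$ are mutually contiguous, and*

$$\log L=\sum_{H\in\mathcal H,\ v(H)\le n}\tau(H)Z(H)-\frac{\sigma_n^2}{2}+o_{\mathbb P}(1).\tag{1}$$

*Every test with rejection probability at most $\alpha+o(1)$ under $\mathbb P_0$ has power at most*

$$\Phi(\sigma_n-z_{1-\alpha})+o(1).$$

*This bound is sharp. Fix $k$ and let $\sigma_{n,k}^2$ be the sum of $\tau(H)^2$ over $H\in\mathcal H$ with $v(H)\le k$. If $\sigma_{n,k}>0$, the test that rejects when*

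$$\sum_{H\in\mathcal H,\ v(H)\le k}\tau(H)\widehat Z(H)>\sigma_{n,k}\,z_{1-\alpha}$$

*has asymptotic level $\alpha$ and power $\Phi(\sigma_{n,k}-z_{1-\alpha})+o(1)$. The difference $\sigma_n^2-\sigma_{n,k}^2$ decays exponentially in $k$, uniformly in large $n$.*

If $\kappa_n$ stays away from one, every subsequence has a further subsequence covered by one of the three cases.

### 3.2 Power Analysis for Block Models and Pseudorandom Graphs

Divide $[n]$ into $k$ classes of equal size, where $k=n$ is allowed, and let $c(i)$ be the class of $i$. Suppose that

$$W_{ij}=B_{c(i)c(j)}+w_0\qquad(i\ne j),\tag{2}$$

where $w_0$ is a scalar and $B$ is a symmetric $k\times k$ matrix with zero row sums and entries of order at most $1+\max_{i,j}|W_{ij}|$.

**Theorem 2.** *Let $P$ be diffuse and of the form (2).*

*(a) If $k=2$ and $B_{11}=\lambda$ is fixed, then $\kappa_n\to\lambda^2$. If also $|\lambda|<1$, then $\sigma_n^2\to\sum_{j\ge3}\lambda^{2j}/(2j)$.*

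*(b) Let $k\to\infty$. Suppose that the rows of $B$ have mean square $(1+o(1))s$, uniformly, where $s=s_n>0$, and that $\|B\|^2\le s\,k^{1+o(1)}$. Then*

$$\sqrt{\kappa_n}=(1+o(1))\sqrt{\frac{s}{4\log k}}+o(1).$$

*If $\liminf s/\log k>4$, a consistent test exists. If $\limsup s/\log k<4$, the power of every test is at most its size plus $o(1)$.*

**Example 1 [Two blocks].** This is the alternative analysed by Brune et al. (2023), with $\lambda^2=n(p_{\rm intra}-p_{\rm inter})^2/(4p(1-p))$. Part (a) recovers the threshold and envelope of Banerjee (2018) and Banerjee and Ma (2017). Below the threshold, triangles have noncentrality $\lambda^3/\sqrt6$ and two-stars have none.

**Example 2 [Many blocks].** Let $B_{ab}=\lambda(k\mathbf 1\{a=b\}-1)$, with $k\to\infty$, $k=(np)^{o(1)}$ and $\lambda=O(1)$. The best power jumps from trivial to full at $\lambda^2=4\log k/k$.

**Example 3 [A noisy Paley graph].** Flip each adjacency of the Paley graph independently with probability $(1-\lambda)/2$, where $0<\lambda\le n^{-1/2+o(1)}$. Part (b) applies with $k=n$ and $B=W$. The best power jumps from trivial to full at $\lambda^2=4\log n/n$. This is the constant found by Wu et al. (2023) for random Gaussian templates.

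### 3.3 Discussion

Theorem 1 gives the following guidance for diffuse alternatives. Below the boundary, nothing is gained by going beyond paths and cycles, and the test in (b) needs no knowledge of $P$.

Above the boundary, functionals of a different kind can be needed. Suppose $\limsup\theta_n<1$ and $\sigma_n=O(1)$. By Lemma 6 and the Cauchy–Schwarz inequality, there is a cutoff $M=n^{1-o(1)}$ such that every linear combination $X$ of counts with at most $M$ edges satisfies

$$|\mathbb E_1X-\mathbb E_0X|\le C\sqrt{\operatorname{Var}_0X}.$$

In Examples 2 and 3 these conditions still hold well above $\kappa_n=1$, where a consistent test exists.

## 4 Conclusion

For diffuse, non-critical alternatives, the two numbers $\kappa_n$ and $\sigma_n$ determine the best asymptotic power of goodness-of-fit tests based on graph functionals. The tests in Theorem 1(a) and (c) depend on $P$ and serve as benchmarks. We make no claim that the test in (a) can be computed efficiently. The critical window, bounded mean degrees, and alternatives with hubs or small dense parts are not covered.

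## Appendix A: Proofs

Throughout, $P$ is diffuse and $n$ is large. The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line.

Put $K=2+\max|W_{ij}|$. It bounds the entries of $W$ and $V$, and $K^C=o(np)$ for every $C$. Since $K\ge2$, constants can be absorbed into powers of $K$.

For matrices, $\langle\cdot,\cdot\rangle$ is the trace inner product, $\|h\|_\infty$ is the largest absolute entry, and $|h|_2^2$ is the mean of the squared entries. We call $h$ *centered* if $h\mathbf 1=0$.

### A.1 Gaussian channels

Let $\xi$ take finitely many values and let $Y=f(\xi)+z$. The *divergence* of this channel is the Kullback–Leibler divergence of the law of $Y$ from the law of $z$. It depends on $f$ only through the Gram matrix $h=(\langle f(k),f(l)\rangle)_{k,l}$, and the Gram matrices of channels with independent noise add.

Let $\mu$ be the posterior probability vector of $\xi$, and let $\Sigma=\operatorname{diag}(\mu)-\mu\mu^\top$. We use two standard facts. The first is elementary. For the second, see Chen et al. (2022, Section 2).

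- **(G1)** The divergence equals $\frac12\mathbb E|f(\xi)|^2-I(\xi;Y)$. It also equals $\frac12|\mathbb Ef(\xi)|^2$ plus the divergence for $f-\mathbb Ef(\xi)$. It is at most $\log\mathbb E\exp(h_{\xi\xi'})$, where $\xi'$ is an independent copy of $\xi$.
- **(G2)** On the positive semidefinite cone, its first and second derivatives in $h$, in directions $g$ and $g'$, are $\frac12\mathbb E\,\mu^\top g\mu$ and $\frac12\mathbb E\operatorname{tr}(g\Sigma g'\Sigma)$. It is convex, and $\mathbb E\mu\mu^\top$ is nondecreasing in $h$ in the semidefinite order.

For $\xi$ uniform on $[n]$, write $\psi(h)$ for the divergence and $R(h)=\mathbb E\mu\mu^\top$. Put $\Gamma[R]=\operatorname{tr}(VRVR)$. The quantities in Definition 2 are then $\Gamma[R(h)]$ and

$$J(h)=\tfrac12\langle h,R(h)\rangle-\psi(h).$$

Both are unchanged when $f$ is translated, so centered $h$ suffice in the definition of $\kappa_n$. By (G2),

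$$J(h)\ge\tfrac12\langle g,R(h)\rangle-\psi(g)\quad\text{for all }g\succeq0,\tag{3}$$

$$\frac{d}{ds}J(sh)=\frac s2\,\frac d{ds}\langle h,R(sh)\rangle\ge0.\tag{4}$$

**Lemma 1.** *Let $h\succeq0$ be centered, with $b=\|h\|_\infty\le1$. Then*

$$n^2R(h)=\mathbf 1\mathbf 1^\top+h+E,\qquad\|E\|_\infty\le Cb^{3/2}.$$

*If $h=\beta uu^\top$, where $|u|^2=n$ and $Vu=\pm n\theta_nu$, then*

$$\Gamma[R(h)]=\beta^2\theta_n^2+O(K^2b^{5/2}),\qquad 4J(h)=\beta^2+O(b^{5/2}).$$

*In particular, $\kappa_n\ge\theta_n^2$.*

*Proof.* Let $\ell_k=\exp(\langle f(k),z\rangle-h_{kk}/2)$, with average $\bar\ell$. Bayes' formula gives

$$n^2R_{kl}-1=\mathbb E\big[(\ell_k-\bar\ell)(\ell_l-\bar\ell)/\bar\ell\big].$$

Since $\sum_kf(k)=0$, we have $\bar\ell\ge e^{-b/2}$. In every fixed $L^q$ norm, $\ell_k=1+\langle f(k),z\rangle+O(b)$ and $\bar\ell=1+O(b)$. This proves the first claim.

Insert it into $\Gamma[R]$ and into $J(h)=\frac12\int_0^1\langle h,R(h)-R(sh)\rangle\,ds$ to obtain the second. Letting $\beta\to0$ gives the last. ∎

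The next lemma compares labels drawn without and with replacement. Han and Niles-Weed (2024) prove related bounds for the $\chi^2$ divergence.

**Lemma 2.** *Let $\gamma=\operatorname{tr}R(h)\le 1$. Write the divergence of $(f(\pi_i)+z_i)_{i\le N}$ as $N\psi(h)+\Lambda_N(h)$. Then*

$$0\le\Lambda_N(h)\le\sum_{m=0}^{N-1}\log\Big(1+\frac{n\gamma}{n-m}\Big),\qquad \gamma\log n\le4J(h)+4n^{-1/2}.$$

*Proof.* Let $Y_i=f(\pi_i)+z_i$. The chain rule gives $\Lambda_N=\sum_{m<N}I(Y_{m+1};Y_1,\dots,Y_m)$. By data processing, each term is at most $I(Y_{m+1};S)$, where $S$ is the set of the $n-m$ unused labels.

The density of $Y_{m+1}$ given $S$, relative to its marginal law, is the average of $n\mu_k$ over $k\in S$. Its variance over $S$ is at most $n|\mu|^2/(n-m)$. The inequality $\mathrm{KL}\le\log(1+\chi^2)$ and Jensen's inequality give the first bound.

For the second, use (3) with $g=\frac12(\log n)\,\mathrm{Id}$. By (G1), $\psi(g)\le n^{-1/2}$. ∎

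### A.2 The divergence on both sides of the boundary

Let $F(t,h)$ be the divergence of the observations

$$X_{ij}=\sqrt{t/n}\,V_{\pi_i\pi_j}+z_{ij}\quad(i<j),\qquad Y_i=f(\pi_i)+z_i\quad(i\le n).$$

Denote these observations jointly by $\mathcal O$. By (G2),

$$\partial_tF=\frac1{2n}\sum_{i<j}\mathbb E\big(\mathbb E[V_{\pi_i\pi_j}\mid\mathcal O]\big)^2\le\frac{nK^2}4.\tag{5}$$

**Lemma 3.** *If $\kappa_n\le1-3\varepsilon$ for a fixed $\varepsilon\in(0,1/4)$, then $F(1+\varepsilon,0)\le n^{1-c}$.*

*Proof. Step 1: a comparison function.* For $0\le t\le1+\varepsilon$, put

$$a_t=1-\varepsilon-(1-3\varepsilon)t\ge\varepsilon,\qquad \Psi(t,h)=na_t\psi(h/a_t).$$

The derivative of $a\psi(h/a)$ in $a$ is $-J(h/a)$. With (4), this gives

$$\partial_t\Psi\ge\frac n4\Gamma[R(h/a_t)],\qquad \Psi(0,h)\ge n\psi(h)+\varepsilon nJ(h).$$

Bounding the sum in Lemma 2 by an integral gives $\Lambda_n\le n\gamma(2+\log(1/\gamma))$. Also $\gamma\log(1/\gamma)\le\frac\varepsilon8\gamma\log n+n^{-\varepsilon/8}$. The second part of Lemma 2 now yields $\Lambda_n\le\varepsilon nJ(h)+2n^{1-\varepsilon/8}$. Therefore

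$$F(0,h)-\Psi(0,h)\le2n^{1-\varepsilon/8}.\tag{6}$$

Let $\eta=n^{-1/20}$. Over $t\in[0,1+\varepsilon]$ and $h\succeq0$, maximize

$$F(t,h)-\Psi(t,h)-\eta n\|h\|_\infty-\sqrt\eta\,nt.$$

This function vanishes at $(0,0)$, and $F-\Psi\le nK^2$ by (5) and (6). So a maximizer $(t,h)$ exists and has $\|h\|_\infty\le K^2/\eta$. If $t=0$, then (6) gives $F(1+\varepsilon,0)\le2n^{1-\varepsilon/8}+2\sqrt\eta\,n$, as required.

Suppose instead that $t>0$, and put $R_*=R(h/a_t)$. Maximality and (G2) give

$$\partial_tF(t,h)\ge\frac n4\Gamma[R_*]+\sqrt\eta\,n,\tag{7}$$

$$F(t,h+\eta uu^\top)-F(t,h)\le\frac{\eta n}2u^\top R_*u+CK^4\eta^2n\qquad\text{if }\|u\|_\infty\le K.\tag{8}$$

We show that (8) contradicts (7).

*Step 2: revealing a few labels.* By the chain rule, the numbers $I(\pi_n;\pi_{m+1}\mid\mathcal O,\pi_1,\dots,\pi_m)$, $0\le m<\sqrt n$, sum to at most $\log n$. By exchangeability, there is thus an $m<\sqrt n$ such that $\mathcal O'=(\mathcal O,\pi_1,\dots,\pi_m)$ satisfies

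$$I(\pi_i;\pi_j\mid\mathcal O')\le n^{-1/2}\log n\qquad\text{for all }m<i<j.$$

Let $\mu_i$ be the law of $\pi_i$ given $\mathcal O'$, and let $\widehat R=n^{-1}\sum_i\mu_i\mu_i^\top$. Replacing $\mathcal O$ by $\mathcal O'$ can only increase the sum in (5). Pinsker's inequality then gives

$$\partial_tF\le\frac n4\mathbb E\,\Gamma[\widehat R]+CK^2\eta n.\tag{9}$$

*Step 3: comparing $\widehat R$ with $R_*$.* Let $\mathcal U$ be the set of averages of $r=\lceil2\eta^{-2}\log(2n)\rceil$ columns of $V$, repetitions allowed. Then $|\mathcal U|\le n^r$. For any probability vector $\mu$, sampling columns from $\mu$ and using Hoeffding's lemma shows that $\|V\mu-u\|_\infty\le K\eta$ for some $u\in\mathcal U$.

For $u\in\mathcal U$, consider the extra observations $Y^u_i=\sqrt\eta\,u_{\pi_i}+z_i'$. Let $\mathcal L_u$ be the log-likelihood ratio of $(\mathcal O,Y^u)$ against pure noise.

Given $\pi$, the mean of $\mathcal L_u$ is $F_u=F(t,h+\eta uu^\top)$, by symmetry. As a function of the noise, $\mathcal L_u$ is Lipschitz with constant at most the largest norm of the signal, which is at most $(3nK^2/\eta)^{1/2}$. Gaussian concentration gives

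$$\mathbb E\max_{u\in\mathcal U}(\mathcal L_u-F_u)\le\sqrt{6nK^2\eta^{-1}r\log n}\le\eta^2n.$$

Let $\mathcal L'$ and $\mathcal L'_u$ be the log-likelihood ratios of $\mathcal O$ and of $(\mathcal O,Y^u)$, conditionally on $\pi_1,\dots,\pi_m$. Then $\mathbb E\mathcal L'\ge F(t,h)$, and $\mathcal L_u'\le\mathcal L_u+m\log n$ pointwise. The divergence of $Y^u$ given $\mathcal O'$ is $\mathbb E[\mathcal L_u'-\mathcal L'\mid\mathcal O']$, and by (G1) it is at least $\frac{\eta n}2u^\top\widehat Ru$. Combining these facts with (8),

$$\frac{\eta n}2u^\top(\widehat R-R_*)u\le\mathbb E[\mathcal L_u-F_u\mid\mathcal O']+m\log n+F(t,h)-\mathcal L'+CK^4\eta^2n.$$

Take the maximum over $\mathcal U$ and then the expectation. By the approximation property of $\mathcal U$, the variable

$$\Delta=\sup_\mu\,(V\mu)^\top(\widehat R-R_*)(V\mu)$$

satisfies $\mathbb E\Delta\le CK^4\eta$. Both $\widehat R$ and $R_*$ are mixtures of matrices $\mu\mu^\top$, so

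$$\Gamma[\widehat R]-\Gamma[R_*]=\big\langle V(\widehat R+R_*)V,\ \widehat R-R_*\big\rangle\le2\Delta.$$

Now (9) gives $\partial_tF\le\frac n4\Gamma[R_*]+CK^4\eta n$, which contradicts (7). ∎

**Lemma 4.** *If $\liminf\kappa_n>1$, then $F(1,0)\ge nK^{-C}$ for some $C$.*

*Proof.* Fix $\rho\in(1,2)$ with $\kappa_n>\rho^4$.

*Step 1: a suitable channel.* We find $h\succeq0$ with

$$J(h)\ge K^{-C},\qquad\Gamma[R(sh)]\ge4\rho J(sh)\quad\text{for all }s\in[1,\rho].\tag{10}$$

If $\theta_n\ge\rho$, the eigenvector in Lemma 1 has $\|u\|_\infty\le K$. Then $h=\beta uu^\top$ works, with $\beta$ a small multiple of $K^{-14}$.

Now let $\theta_n<\rho$. Maximize $\Gamma[R(h)]-4\rho^3J(h)$ over centered $h\succeq0$ with $\|h\|_\infty\le b_0$. Here $b_0\ge K^2$ is taken so large that the maximum is positive. Let $h\ne0$ be a maximizer and $R=R(h)$.

The direction $g=\rho^{-3}VRV-h$ is feasible. By (G2), the derivative in this direction is $2\rho^3\mathbb E\operatorname{tr}(g\Sigma g\Sigma)\ge0$, so it must vanish. The range of $\Sigma$ is $\mathbf 1^\perp$ and $g$ is centered. Hence $g=0$, that is,

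$$\rho^3h=VRV.\tag{11}$$

For $s\in[1,\rho]$, let $R'=R(sh)-R\succeq0$. Since $\Gamma[R']\ge0$, equations (11) and (4) give

$$\Gamma[R(sh)]-\Gamma[R]\ge2\rho^3\langle h,R'\rangle\ge\frac{4\rho^3}s\big(J(sh)-J(h)\big).$$

This proves the second part of (10).

Let $b=\|h\|_\infty$. If $b\le1$, then Lemma 1 and (11) give

$$\rho^3|h|_2\le\theta_n^2\big(|h|_2+Cb^{3/2}\big),\qquad b\le K^2\big(|h|_2+Cb^{3/2}\big).$$

The first inequality implies $|h|_2\le Cb^{3/2}$, and the second then implies $b\ge cK^{-4}$. This lower bound is trivial if $b>1$.

The largest entry of $h$ lies on the diagonal. So by (11), some column $u$ of $V$ has $u^\top Ru\ge b$. By (G1) and Hoeffding's lemma, $\psi(\beta uu^\top)\le\beta^2K^4/2$. Optimizing over $\beta$ in (3) gives $J(h)\ge b^2/(8K^4)$, which completes (10).

*Step 2: a tangent plane.* Choose $\varepsilon>0$ with $(1-2\varepsilon)\rho\ge1+\varepsilon$, and let $N=\lfloor(1-\varepsilon)n\rfloor$. Let $\widetilde F(t,s)$ be the divergence when we observe $X$, and observe the channel $sh$ at the first $N$ vertices only. It is convex by (G2). With $\Lambda(s)=\Lambda_N(sh)$, we have $\widetilde F(0,s)=N\psi(sh)+\Lambda(s)$.

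For $i<j\le N$, predict $V_{\pi_i\pi_j}$ by $y=\mu(Y_i)^\top V\mu(Y_j)$, using the single-vertex posteriors. The corresponding term in (5) is at least $\mathbb E[2yV_{\pi_i\pi_j}-y^2]$. For independent labels this equals $\Gamma[R(sh)]$, and the two laws of the label pair are at total variation distance $1/n$. By (10),

$$\partial_t\widetilde F(0,s)\ge(1+\varepsilon)NJ(sh)-CK^2.$$

The tangent plane at $(0,s)$ therefore gives

$$F(1,0)=\widetilde F(1,0)\ge\varepsilon NJ(sh)-s\Lambda'(s)-CK^2.$$

It remains to find $s\in[1,\rho]$ with $s\Lambda'(s)\le\varepsilon NJ(sh)/2$. If there is none, then $\Lambda'(s)\ge cnJ(sh)\ge nK^{-C}$ on the whole interval. In particular, $\Lambda\ge nK^{-C}$ at its midpoint.

Lemma 2 gives both $\Lambda(s)\le n/\varepsilon$ and $\Lambda(s)\le CnJ(sh)/\log n$. The latter implies $\Lambda'\ge c(\log n)\Lambda$. Hence $\Lambda(\rho)\ge n^{1+c}K^{-C}>n/\varepsilon$, a contradiction. ∎

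We now return to the graph. Observe $A\sim\mathbb P_1$ together with $\sqrt{t/n}\,W_{\pi_i\pi_j}+z_{ij}$, $i<j$, for the same $\pi$. Let $D(t)$ be the Kullback–Leibler divergence of these data from $\mathbb P_0$ with independent pure noise.

**Lemma 5.** *For $t\in[0,1]$, we have $|D(t)-F(1+t,0)|\le CK^4n(np)^{-1/5}$. This error is $o(nK^{-C'})$ for every $C'$.*

*Proof.* The number $F(1+t,0)$ is the divergence of two Gaussian arrays with signal matrix $V$ and strengths $1$ and $t$. Replace our observations by these, one at a time. By the chain rule, each replacement changes only the divergence of that observation given all the others.

Let $y$ be the conditional mean of $W_{\pi_i\pi_j}/\sqrt n$ given the others, so that $|y|\le K/\sqrt n$. The edge indicator is conditionally Bernoulli with mean $p+y\sqrt{p(1-p)}$. It contributes $y^2/2+O(|y|^3/\sqrt p)$.

By (G1), a Gaussian observation of strength $t'\le1$ contributes $t'y^2/2+O(K^4/n^2)$. Changing $W$ to $V$ moves $y$ by at most $2n^{-7/10}$. Summing these errors over all pairs gives the claim. ∎

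### A.3 The means of all centered subgraph counts

Let $H$ be a loopless multigraph with $v\le n$ vertices, none isolated, and $m$ edges. Let $t(H)$ be the average of $\prod_{ij\in H}W_{\varphi_i\varphi_j}$ over all maps $\varphi$ from its vertices to $[n]$. Let $t_{\rm inj}(H)$ be the average over injective maps. Put

$$\delta(H)=\Big(\frac{(n)_v}{n^m\,\mathrm{aut}(H)}\Big)^{1/2}t_{\rm inj}(H),$$

where $\mathrm{aut}(H)$ includes permutations of parallel edges. For simple $H$ we have $\delta(H)=\mathbb E_1Z(H)$, so $L=\sum_{H\text{ simple}}\delta(H)Z(H)$.

If $\limsup\theta_n<1$, then $\|W\|/n\le\theta_n+2n^{-1/5}\le\vartheta$ for a constant $\vartheta\in[1/2,1)$. The spectral theorem gives

$$|\operatorname{tr}(W/n)^j|\le\vartheta^{j-4}\operatorname{tr}(W/n)^4\quad(j\ge4),\qquad|\tau(P_j)|\le\vartheta^{j-3}\tau(P_3).\tag{12}$$

**Lemma 6.** *Suppose $\limsup\theta_n<1$ and $\sigma_n=O(1)$. There are constants $C_1$ and $\rho<1$ such that, for all $m\le M=\lfloor nK^{-C_1}\rfloor$,*

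$$\sum_{H\text{ simple},\ m(H)=m}\delta(H)^2\le C\rho^m,\qquad\sum_{H\text{ multigraph},\ m(H)=m}\delta(H)^2\le e^{CK^4}\rho^m.$$

*If $H$ is a fixed disjoint union of $j_i$ copies of distinct $H_i\in\mathcal H$, then*

$$\delta(H)=\prod_i\frac{\tau(H_i)^{j_i}}{\sqrt{j_i!}}+o(1).$$

*For every other fixed nonempty simple graph, $\delta(H)\to0$.*

*Proof.* Let $m\ge1$, and fix $\varepsilon\in(0,1)$ with $\rho=\vartheta e^{7\varepsilon}<1$. Put

$$Q=4K^2,\qquad\zeta_0=Q\sqrt{m/(\varepsilon n)},\qquad\zeta=\max(\zeta_0,n^{-1/5}).$$

By taking $C_1$ large, we can make $\zeta$ smaller than any prescribed negative power of $K$.

*Step 1: removing injectivity.* For a permutation $\varsigma$ of the vertices of $H$, let $H/\varsigma$ identify the vertices within each cycle of $\varsigma$. Let $|\varsigma|$ be $v$ minus the number of cycles. The sum of $\operatorname{sgn}(\varsigma)$ over all $\varsigma$ with $\varphi\circ\varsigma=\varphi$ is the indicator that $\varphi$ is injective. Hence

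$$\frac{(n)_v}{n^v}\,t_{\rm inj}(H)=\sum_\varsigma\operatorname{sgn}(\varsigma)\,n^{-|\varsigma|}\,t(H/\varsigma).\tag{13}$$

*Step 2: bounding one term.* Call a component of $H$ *touched* if $\varsigma$ moves one of its vertices. By (12), an untouched cycle of length $j\ge3$ contributes at most $C\vartheta^j$ to $|t(H/\varsigma)|$. An untouched path with $j$ edges contributes at most $C\vartheta^jn^{-1/2}$, and zero if $j=1$. An untouched double edge contributes at most $Q\vartheta^2$.

In every other component $H'$, mark the vertices that are moved or have degree different from two. They cut $H'$ into chains. The number of chains is at most $q(H')$ plus the number of moved vertices, where $q(H')$ is half the sum of the degrees different from two.

Averaging over the interior of a chain with $j$ edges gives an entry of $n(W/n)^j$, which is at most $Q\vartheta^j$ in absolute value. If the chain ends in an unmoved leaf, average over that leaf as well. This gives an entry of $(W/n)^{j-1}d$, which is at most $Q\vartheta^jn^{-1/5}$ in absolute value.

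If $\varsigma$ moves $a$ vertices, then $a\le2|\varsigma|$, so $n^{-|\varsigma|}Q^a\le(\varepsilon/m)^{|\varsigma|}\zeta_0^a$. Every moved vertex therefore carries a factor $\zeta_0$. We obtain

$$n^{-|\varsigma|}|t(H/\varsigma)|\le(\varepsilon/m)^{|\varsigma|}\,\vartheta^m\prod_{\text{components }H'}\omega(H'),$$

with the following weights.

| Component $H'$ | Weight $\omega(H')$ |
|---|---|
| cycle of length at least three | $C$ |
| double edge | $Q$ |
| path | $Cn^{-1/2}+Q\zeta_0\zeta$ |
| any other, with $l$ leaves | $Q^{q(H')}\zeta^{l}$ |

For a touched cycle the weight improves to $\zeta_0$, and for a touched path it improves to $Q\zeta_0\zeta$.

*Step 3: summation.* Since $v\le2m$,

$$\sum_\varsigma(\varepsilon/m)^{|\varsigma|}=\prod_{j<v}(1+j\varepsilon/m)\le e^{2\varepsilon m},\qquad \frac{n^v}{(n)_v}\le e^{v^2/n}\le e^{\varepsilon m}.$$

Also, $\mathrm{aut}(H)$ is at least the product of the factorials of the multiplicities of its components. Therefore

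$$\sum_{m(H)=m}\delta(H)^2\le(\vartheta e^{5\varepsilon})^me^S,\qquad S=\sum_{H'\text{ connected},\ m(H')\le m}\vartheta^{m(H')}n^{v(H')-m(H')}\omega(H')^2.$$

Cycles contribute $O(1)$ to $S$. The double edge contributes at most $Q^2$, and it is absent for simple graphs. Paths contribute at most $C+CQ^4\zeta^2m/\varepsilon\le C+\varepsilon m$.

In each remaining component, suppress the vertices of degree two. The resulting connected multigraph, possibly with loops, has $q$ edges, $l$ leaves and excess $x=m(H')-v(H')\ge-1$. Counting degrees gives $q\le3x+2l$.

Such a multigraph consists of a spanning tree and $x+1$ further edges. So there are at most

$$4^q\,\frac{(4q^2)^{x+1}}{(x+1)!}\le C^qq^x$$

of them. Summing $\vartheta^{m(H')}$ over the subdivisions costs a factor $(1-\vartheta)^{-q}$. Thus the triple $(q,x,l)$ contributes at most $(CQ^2)^q(q/n)^x\zeta^{2l}$ to $S$.

For $x\ge0$, use $q/n\le\zeta^2$ and $1\le q\le3(x+l)$. These terms sum to at most one. For $x=-1$, we have $l\ge3$ and $q\le2l$, so these terms sum to at most $CQ^{12}n\zeta^6$. This is at most $\varepsilon m$, because $n\zeta^5\le Q^2m/\varepsilon$.

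Altogether $S\le C+2\varepsilon m$, with an additional $Q^2$ for multigraphs. Both bounds follow.

*Step 4: fixed $H$.* Now $\zeta_0=n^{-1/2+o(1)}$ and $\zeta=n^{-1/5}$. For a simple component, $n^{v(H')-m(H')}$ times the squared weight is bounded. With the improved weights, it tends to zero unless $H'$ is an untouched path or cycle. So only the identity matters in (13), and it gives the stated limits. ∎

### A.4 Proof of Proposition 1

By symmetry, let $p\le1/2$. Expand a mixed moment as a sum over tuples of copies. Let $j_e$ and $j_x$ be the numbers of copies that contain the edge $e$ and the vertex $x$ of the union. A term vanishes unless every $j_e\ge2$. Each overlap pattern contributes

$$O\Big(n^{-\sum_x(j_x-2)/2}\,p^{-\sum_e(j_e-2)/2}\Big).$$

We claim that $\sum_{e\ni x}(j_e-2)\le2(j_x-2)$ at every vertex. If $x$ meets one edge of the union, then $j_e=j_x$. If it meets at least two, use $\sum_{e\ni x}j_e\le2j_x$, which holds because the copies have maximum degree two.

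Summing over $x$, the contribution is $O\big((np)^{-\sum_x(j_x-2)/2}\big)$. Only patterns with all $j_x=2$ survive. They pair off identical components from different factors, which is Wick's formula for the stated limits. This gives joint normality of the connected counts. It also shows that each disconnected count differs from its Hermite polynomial in the connected counts by $o(1)$ in $L^2$.

Next, $(\hat p-p)/\sqrt{p(1-p)}=\binom n2^{-1/2}Z(P_2)$, where $P_2$ is a single edge. This is $O_{\mathbb P}(1/n)$ under both $\mathbb P_0$ and $\mathbb P_1$. Expanding over the proper edge subsets $H'$ of $H$ gives, under either law,

$$\widehat Z(H)=(1+o_{\mathbb P}(1))\Big\{Z(H)+\sum_{H'\subsetneq H}O_{\mathbb P}\big(n^{(v(H)-v(H'))/2-m(H)+m(H')}\big)Z(H')\Big\}.\tag{14}$$

For $H\in\mathcal H$, each exponent is at most $-1/2$. Under $\mathbb P_0$, each $Z(H')$ has second moment one. ∎

### A.5 Proof of Theorem 1

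The asymptotic levels in (b) and (c) follow from Proposition 1. In these two cases $\limsup\theta_n<1$ by Lemma 1, so (12) applies.

**Part (a).** Summing the defining inequality over the rejection region gives the bound on the size.

By Lemmas 4 and 5, $\mathbb E_1\log L=D(0)\ge n^{1-o(1)}$. Flipping one edge changes $\log L$ by $O(K/\sqrt{np})$. The Efron–Stein inequality under $\mathcal G(n,P)$ gives $\operatorname{Var}_1\log L\le CnK^2$. Hence $\log L>n^{2/3}$ with probability tending to one.

Finally, maximizing over $p'$ increases the null log-likelihood by $\binom n2\mathrm{KL}(\hat p\,\|\,p)\le Z(P_2)^2=O_{\mathbb P}(1)$. So the power tends to one.

**Part (b).** By (12), $\max|\tau(H)|\to\infty$, where $H$ ranges over $P_3,C_3,C_4$. For these three graphs, discarding the non-injective maps shows that $\delta(H)=(1+o(1))\tau(H)+o(1)$.

Under $\mathcal G(n,P)$, write $\chi_e=W_e/\sqrt n+\epsilon_e$. The $\epsilon_e$ are independent and centered, with variance at most two. For any fixed $H$, consider the part of $Z(H)$ in which exactly the edges of $S\subseteq H$ carry an $\epsilon_e$. Its second moment is at most

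$$CK^{2m(H)-2m(S)}\,n^{(v(H)-m(H))-(v(S)-m(S))}.$$

For a cycle this gives $\operatorname{Var}_1Z(H)=O(1)$. For a proper subgraph $H'$ of a cycle it gives $\mathbb E_1Z(H')^2\le K^Cn^{v(H')-m(H')}$. So the sum in (14) is $O_{\mathbb P}(K^Cn^{-1/2})$.

For $P_3$, the coefficient of a single $\epsilon_{ij}$ is $O\big((|d_i|+|d_j|+K/n)/n\big)$. Hence again $\operatorname{Var}_1Z(P_3)=O(1)$, and the sum in (14) is $O_{\mathbb P}(n^{-1/2})$. The test statistic therefore diverges in probability.

**Part (c).** It suffices to argue along subsequences on which every $\tau(H)$ converges, say to $\tau_\infty(H)$. By (12), $\sigma_n^2\to\sigma^2=\sum_H\tau_\infty(H)^2$, and the tails of the series decay exponentially.

*Step 1: the posterior overlap is small.* For permutations $\pi,\pi'$, put

$$x_{ij}=\frac{W_{\pi_i\pi_j}W_{\pi'_i\pi'_j}}{n},\qquad T=\sum_{i<j}x_{ij},\qquad \Pi=\prod_{i<j}(1+x_{ij})\le e^T.$$

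Let $\mathbb E_*$ refer to independent uniform $\pi,\pi'$. Under $\mathbb P_1$, let $\pi$ be the true labeling and draw $\pi'$ from the posterior given $A$.

The $\mathbb P_0$-expectation of the product of the two labeled likelihood ratios is $\Pi$. So Bayes' formula gives, for every set $\mathcal B$ of pairs $(\pi,\pi')$,

$$\mathbb E_1[L\mathbf 1_{\mathcal B}]=\mathbb E_*[\Pi\mathbf 1_{\mathcal B}].\tag{15}$$

In particular, for $y\ge0$,

$$\mathbb P_1(T\le-y)\le\mathbb P_1(L\le e^{-y/2})+e^{y/2}e^{-y}\le2e^{-y/2}.$$

Hence $\mathbb E_1|T|\le\mathbb E_1T+8$.

Choose $\varepsilon$ as in Lemma 3. The chain rule and (G1) give

$$D(\varepsilon)\ge\frac\varepsilon{2n}\sum_{i<j}\mathbb E_1\big(\mathbb E_1[W_{\pi_i\pi_j}\mid A]\big)^2=\frac\varepsilon2\,\mathbb E_1T.$$

Let $t_0=M/20$, with $M$ from Lemma 6. Lemmas 3 and 5 imply $\mathbb P_1(|T|>t_0)\to0$. By (15), for every fixed $b$,

$$\mathbb E_0[L\min(L,b)]\le\mathbb E_*\big[\Pi\,\mathbf 1\{|T|\le t_0\}\big]+o(1).\tag{16}$$

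*Step 2: the truncated second moment.* Let $e_m$ be the $m$-th elementary symmetric polynomial of the $x_{ij}$, so that $\Pi=\sum_me_m$. Grouping terms by isomorphism type gives, for $m\le M$,

$$\mathbb E_*e_m=\sum_{H\text{ simple},\ m(H)=m}\delta(H)^2,\qquad\frac{\mathbb E_*T^m}{m!}=\sum_{H\text{ multigraph},\ m(H)=m}\delta(H)^2.$$

Fix $r\in(1,2)$ with $r\rho<1$. The Taylor polynomial of $\cosh(rT)$ of order $M$ is increasing in $|T|$, and it is within one of $\cosh(rT)$ when $|T|\le t_0$. By Lemma 6,

$$\mathbb E_*\exp\big(r\min(|T|,t_0)\big)\le e^{CK^4}.\tag{17}$$

For complex $y$ we have $|1+y|\le\exp(\operatorname{Re}y+|y|^2/2)$. Cauchy's estimate for $\prod(1+wx_{ij})$ on the circle $|w|=r$ therefore gives $|e_m|\le r^{-m}e^{r|T|+K^4}$. Trivially also $|e_m|\le(nK^2)^m$. With (17), we obtain

$$\sum_{m>\sqrt n}\mathbb E_*|e_m|\mathbf 1\{|T|\le t_0\}\le Cr^{-\sqrt n}e^{CK^4}\to0,$$

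$$\sum_{m\le\sqrt n}\mathbb E_*|e_m|\mathbf 1\{|T|>t_0\}\le(nK^2)^{\sqrt n+1}e^{CK^4-t_0}\to0.$$

Thus the right side of (16) is $\sum_{m\le\sqrt n}\mathbb E_*e_m+o(1)$. By Lemma 6 and dominated convergence, it tends to $e^{\sigma^2}$.

*Step 3: identifying the limit.* Pass to a further subsequence on which, under $\mathbb P_0$, the ratio $L$ converges in law to some $L_\infty$, jointly with the counts in Proposition 1. By (16), $L$ is uniformly integrable, $\mathbb EL_\infty=1$, and $\mathbb EL_\infty^2\le e^{\sigma^2}$.

Let $H$ be a fixed disjoint union of members of $\mathcal H$. Then $Z(H)^2$ is a polynomial of degree at most $2m(H)$, and its $L^2(\mathbb P_0)$ norm is bounded by Proposition 1. Lemma 6 and the Cauchy–Schwarz inequality give $\mathbb E_1Z(H)^2=O(1)$.

It follows that $LZ(H)$ is uniformly integrable under $\mathbb P_0$, so we may pass to the limit in $\mathbb E_0[LZ(H)]=\delta(H)$. By Lemma 6, all Hermite coefficients agree on the two sides of

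$$\mathbb E\big[L_\infty\mid(U_H)_{H\in\mathcal H}\big]=\exp\Big(\sum_H\tau_\infty(H)U_H-\frac{\sigma^2}2\Big),$$

so this identity holds. The right side already has second moment $e^{\sigma^2}\ge\mathbb EL_\infty^2$. Hence it equals $L_\infty$ almost surely.

Together with the exponential tail bound, this proves (1). Le Cam's first lemma gives mutual contiguity. The Neyman–Pearson lemma gives the envelope. Le Cam's third lemma and Proposition 1 give the power of the stated test (van der Vaart, 1998, Chapters 6 and 15). ∎

### A.6 Proof of Theorem 2

Let $V_0=(B_{c(i)c(j)})_{i,j}$. Since the entries of $W$ sum to zero, $w_0$ and all $d_i$ are $O(K/n)$. Moreover, $V-V_0$ is the double centering of a diagonal matrix, so $\|V-V_0\|=O(K)$.

Consider any partition into $k\ge4$ equal classes. Let $\bar R$ be $R(h)$ summed over the classes, and put $S=k\bar R-\mathbf 1\mathbf 1^\top/k$. Since $k\bar R$ is doubly stochastic and positive semidefinite, $S$ is centered and $0\preceq S\preceq\mathrm{Id}$. We identify $k\times k$ Gram matrices with matrices that are constant on classes.

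By (G1), $\psi(S)\le\|S\|_F^2/k^2$, where $\|\cdot\|_F$ is the Frobenius norm. Taking $g=S$ in (3) gives

$$J(h)\ge\frac{\|S\|_F^2}{4k}.\tag{18}$$

With $k=n$, this shows that the index of $V-V_0$ is at most $\|V-V_0\|^2/n=o(1)$. By Definition 2, $\sqrt{\kappa_n}$ is a seminorm in $V$. So it suffices to compute the index of $V_0$.

**Part (a).** Here $V_0=\lambda uu^\top$ with $u\in\{\pm1\}^n$. The gain is $\lambda^2y^2$, where $y=u^\top R(h)u$. We have

$$2\frac d{d\beta}\psi(\beta uu^\top)=e^{-\beta/2}\,\mathbb E\big[\sinh(\sqrt\beta z)\tanh(\sqrt\beta z)\big]\le e^{-\beta/2}\,\mathbb E\big[\sqrt\beta z\sinh(\sqrt\beta z)\big]=\beta.$$

So $\psi(\beta uu^\top)\le\beta^2/4$, and (3) gives $J\ge y^2/4$. With Lemma 1, the index of $V_0$ equals $\lambda^2$.

Finally, $d=0$, one eigenvalue of $W/n$ tends to $\lambda$, and the others are $O(1/n)$. This gives the limit of $\sigma_n^2$.

**Part (b).** Channels that identify the class in the limit have gain tending to $(1+o(1))s$ and cost $J\le\log k$. This gives the lower bound.

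For the upper bound, fix a small $\varepsilon>0$. We claim that every centered $k\times k$ matrix $g\succeq0$ with diagonal at most $(2-\varepsilon)\log k$ satisfies

$$\psi(g)\le k^{1-c}|g|_2^2.\tag{19}$$

Write $\psi(g)$ as the average over $j$ of the expected log-likelihood ratio given class $j$. Let $m_j=k^{-1}\sum_lg_{jl}^2$. If $g_{jj}<1$, Jensen's inequality bounds the $j$-th term by

$$\log\Big(\frac1k\sum_le^{g_{jl}}\Big)\le m_je^{\sqrt{2\log k}}.$$

If $g_{jj}\ge1$, condition on the component $y\sim N(\sqrt{g_{jj}},1)$ of the observation along its signal. Put $x_l=g_{jl}/\sqrt{g_{jj}}$, so that $\sum_lx_l=0$. Jensen's inequality bounds the term by

$$\mathbb E\log\Big(\frac1k\sum_le^{x_ly-x_l^2/2}\Big)\le\mathbb E\min\Big(m_je^{y^2/2},\ \frac{y^2}2\Big).$$

Here we used that $x\mapsto e^{xy-x^2/2}$ and its second derivative are at most $e^{y^2/2}$. Splitting at $y^2=(2-\varepsilon/2)\log k$ gives the bound $k^{1-\varepsilon/4}m_j+k^{-c}$. Since $m_j\ge1/k$ in this case, (19) follows.

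Now take $g=\beta B\bar RB=\beta BSB/k$, with $\beta=(2-2\varepsilon)(\log k)/s$. By Jensen's inequality,

$$g_{jj}\le\frac\beta k\sum_lB_{jl}^2\le(2-\varepsilon)\log k.$$

Also $|g|_2^2\le\beta^2\|B\|^4\|S\|_F^2/k^4\le k^{-2+o(1)}\|S\|_F^2$. By (18) and (19), $\psi(g)=o(J(h))$, uniformly in $h$. Then (3) gives

$$\frac\beta2\operatorname{tr}(B\bar RB\bar R)\le(1+o(1))J(h).$$

The trace is the gain for $V_0$. As $\varepsilon$ was arbitrary, this is the upper bound.

If $\limsup s/\log k<4$, then $\|W\|/n\le k^{-1/2+o(1)}+O(K/n)$ and $\operatorname{tr}(W/n)^2=O(\log k)$. Together with $d_i=O(K/n)$, this gives $\sigma_n\to0$. Both testing statements now follow from Theorem 1. ∎
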